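# Minimax linear regression by observations from a mixture with dependent or unknown concentrations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Observations come from a mixture of $M$ linear regressions whose mixing probabilities change from one observation to another. The laws of the regressors and errors are unknown, and the first $L$ conditional moments of the errors are constant within each component. For linearly independent slopes and sufficiently different regressor laws, we find the minimax risk for the coefficients of each component, up to constant factors, for every sample size and every array of concentrations. The Gram matrix of the concentrations need not be invertible. The rate $N^{-1/2}$ is attainable exactly when every group of $q$ components has limiting concentrations of rank greater than $q/(L+1)$. For $L=1$, accuracy is typically governed by the median eigenvalue of the Gram matrix rather than the smallest one. We also construct an asymptotically normal estimate that does not require correctly specified concentrations.

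## 1 Introduction

Suppose that each of $N$ subjects belongs to one of $M\ge2$ components, and that subject $j$ belongs to component $k$ with probability $p_j^k$. Memberships are hidden. We observe independent pairs $\xi_j=(X_j,Y_j)\in\mathbb R^d\times\mathbb R$ with
$$\mathsf P\{\xi_j\in A\}=\sum_{k=1}^Mp_j^kF_k(A).\tag{1}$$
This is a mixture with varying concentrations (MVC). Write $\mathsf E_k$ for expectation under $F_k$ and fix an integer $L\ge1$. We assume that, under $F_k$,
$$Y=a_k+b_k^\top X+\varepsilon,\qquad \mathsf E_k[\varepsilon\mid X]=0,\qquad \mathsf E_k[\varepsilon^\ell\mid X]\ \text{ is constant for }\ell\le L.\tag{2}$$
Thus $L=1$ allows arbitrary heteroscedasticity, and $L=2$ means homoscedastic errors. The law $G_k$ of $X$ under $F_k$ is unknown. The problem is to estimate $a_k$ and $b_k$.

Put $p_j=(p_j^1,\dots,p_j^M)^\top$ and $\Gamma_N=N^{-1}\sum_jp_jp_j^\top$. Liubashenko and Maiboroda [8] proposed least squares with the signed weights of [10]. They proved asymptotic normality when $\det\Gamma_N$ is bounded away from zero; confidence sets were developed in [11]. The variance of their estimate for component $m$ has order $(\Gamma_N^{-1})_{mm}/N$. They pointed out two difficulties: the concentrations may be nearly linearly dependent, and they are seldom known exactly. We address both.

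Related work relies on other restrictions. With unknown concentrations, variation of the weights alone gives only partial identification [4]. Hu [5] obtains point identification when an instrument is linked to the latent class by an invertible matrix. The tensor methods of [1] allow lower rank but use conditional independence of the observed variables, which fails for $X$ and $Y$ here. Mixtures of regressions with errors fully independent of the regressors are studied in [6, 7, 9]. Kitamura and Laage [7] also explain why a zero conditional mean does not identify such a mixture when the weights are constant. To our knowledge, neither the rank condition nor the minimax rate given below was known.

A count suggests why invertibility is unnecessary. If $\Gamma_N$ has rank $r$, then at each $x$ the data reveal $r$ mixtures of each of the moments of $Y$ of orders $0,\dots,L$. Apart from finitely many parameters, the only unknowns at $x$ are the $M$ regressor densities. If $(L+1)r>M$, these can be eliminated.

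We eliminate them by an exterior product, in the spirit of functional differencing [3] and of the decoupling polynomial of [16]. Conditional restrictions are turned into unconditional ones by exponential weights, as in [2]. The main task is to show that the remaining equations determine the coefficients with a stability bound that is uniform over all concentrations. For this we use their invariance under Möbius transformations.

Section 2 sets up notation. Section 3 defines the estimates and states the results, which are proved in Section 4. Section 5 gives examples.

## 2 Notation and auxiliary results

Put $n=L+1$. Positive constants $c,C$ may change from line to line, and $\asymp$ means equality up to such constants. The average over $j=1,\dots,N$ is denoted by $\langle\cdot\rangle_N$, and its limit by $\langle\cdot\rangle$. Concentrations may depend on $N$.

**Information.** For a positive semidefinite matrix $H$, let $H[T]$ be its principal submatrix with index set $T$, with $\det H[\emptyset]=1$. Define
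$$D(H)=\sum\det H[T_0]\cdots\det H[T_L],$$
where the sum runs over all ordered partitions of the index set into $n$ possibly empty parts. Up to normalization, this is a generalized determinant in the sense of [15]. Let $H^{+m}$ be obtained from $H$ by repeating its $m$th row and column. Our central quantity is
$$\mathcal I_m=\frac{D(B^{+m})}{D(B)},\qquad B=I+N\Gamma_N.\tag{3}$$
Adding the copy of $m$ to one of the $L$ parts not containing $m$ multiplies a term of $D(B)$ by a Schur complement, which is at least $1/(B^{-1})_{mm}$. Hence
$$\mathcal I_m\ge L/(B^{-1})_{mm}\ge1.$$

**Moments.** Let $\mathcal R=\mathbb R[t]/(t^{n})$ be the algebra of truncated power series, with orthonormal basis $1,t,\dots,t^L$. Exponentials involving $t$ are taken in $\mathcal R$, so $e^{ty}=\sum_{\ell\le L}t^\ell y^\ell/\ell!$. For $\vartheta=(a,b,\mu_2,\dots,\mu_L)\in\mathbb R^{d+L}$ put
$$\psi_\vartheta(x)=t(a+b^\top x)+\sum_{\ell=2}^L\mu_\ell t^\ell,\qquad h_\vartheta(x)=\exp\psi_\vartheta(x).$$
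Model (2) says that
$$\mathsf E_k[e^{tY}\mid X=x]=h_{\theta_k}(x),\tag{4}$$
where $\theta_k=(a_k,b_k,\mu_{k2},\dots,\mu_{kL})$ and $\ell!\,\mu_{k\ell}$ is the $\ell$th cumulant of the error. We write $\theta=(\theta_1,\dots,\theta_M)$, $h_k=h_{\theta_k}$ and $\mathbf h=(h_1,\dots,h_M)$.

**Regressors.** The norm $\|q\|$ of a scalar or vector polynomial is the Euclidean norm of its coefficients. Let $K(x)$ be the function $\nu\mapsto\exp(-|x|^2+\mathrm i\nu^\top x)$. We regard it as an element of the real Hilbert space of complex functions that are square integrable under $N(0,I_d)$. Put
$$\rho(G)=\min\Big\{\Big\|\sum_k\int q_kK\,dG_k\Big\|:\ \deg q_k\le(M+1)L,\ \max_k\|q_k\|=1\Big\}.$$
By uniqueness of Fourier transforms, $\rho(G)>0$ exactly when there is no nontrivial relation $\sum_kq_k(x)G_k(dx)=0$ with polynomials of this degree. This holds, for example, for any distinct nondegenerate Gaussian laws.

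**Combinatorial results.** We use two classical theorems.

*Matroid union theorem* [13, Chapter 42]. For a finite family of vectors indexed by $E$, let $\operatorname{rk}T$ be the rank of the subfamily indexed by $T$. Then
$$\max_{E=T_0\sqcup\dots\sqcup T_L}\ \sum_\ell\operatorname{rk}T_\ell=\min_{T\subset E}\{n\operatorname{rk}T+|E\setminus T|\}.$$

*Rado's theorem* [12]. Let $W_0,\dots,W_q$ be subspaces of a finite-dimensional space. There exist vectors $w_l\in W_l$, $l=1,\dots,q$, that are linearly independent modulo $W_0$ if and only if
$$\dim\Big(W_0+\sum_{l\in T}W_l\Big)\ge\dim W_0+|T|\quad\text{for all nonempty }T\subset\{1,\dots,q\}.$$

## 3 Estimates for the coefficients and their accuracy

Let $\mathbb W=\mathbb R^s\otimes\mathcal R$. For $u=(u_1,\dots,u_M)$ with $u_k\in\mathbb R^s$, put
$$w_k(x)=u_k\otimes h_k(x),\qquad \Omega_{u,\theta}(x)=w_1(x)\wedge\dots\wedge w_M(x).$$
Choose nonrandom *scores* $z_1,\dots,z_N\in\mathbb R^s$. On polynomials $\Omega$ of degree at most $ML$ with values in $\Lambda^M\mathbb W$, define the linear operators
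$$\hat A\Omega=\sum_{j=1}^N\big[\Omega(X_j)\wedge(z_j\otimes e^{tY_j})\big]\otimes K(X_j),$$
$$A_u\Omega=\sum_{k=1}^M\int\big[\Omega(x)\wedge w_k(x)\big]\otimes K(x)\,G_k(dx),$$
where $A_u$ uses the true $\theta$. By (1) and (4),
$$\mathsf E\hat A=A_{\bar u}\ \text{ with }\ \bar u_k=\sum_jp_j^kz_j,\qquad\text{and}\qquad A_u\Omega_{u,\theta}=0.\tag{5}$$
This gives estimating equations that do not involve the unknown $G_k$.

Suppose first that the concentrations are known and $d\ge M$. Let $\Theta_R$ consist of all $\theta$ such that $|\theta_k|\le R$ for every $k$ and the matrix $(b_1,\dots,b_M)$ has smallest singular value at least $1/R$. Let $\mathcal F_R$ be the class of $(F_1,\dots,F_M)$ that satisfy (2) with
$$\theta\in\Theta_R,\qquad \rho(G)\ge1/R,\qquad \max_k\mathsf E_k\varepsilon^{2L}\le R.$$
Take $z_j=B^{-1/2}p_j$, let $u_k$ be the $k$th column of $B^{1/2}$, and define
$$\hat\theta\in\operatorname*{argmin}_{\theta'\in\Theta_R}\|\hat A\Omega_{u,\theta'}\|.\tag{6}$$

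**Theorem 1 (Minimax rate).** *Assume that $d\ge M$ and that $R\ge R_0(M,L,d)$ is large enough. Then, for every $N$, every array of concentrations and every $m$,*
$$\frac c{\mathcal I_m}\le\inf_{\check\theta}\sup_{\mathcal F_R}\mathsf E\min_k|\check b_k-b_m|^2\le\sup_{\mathcal F_R}\mathsf E\min_k|\hat\theta_k-\theta_m|^2\le\frac C{\mathcal I_m}.$$
*The infimum is over all estimates with values in $\Theta_R$. The constants depend only on $M,L,d,R$.*

**Note.** The minimum over $k$ is needed because components with identical concentrations cannot be told apart by their numbers. The Corollary below gives a condition under which it can be removed.

The next theorem evaluates $\mathcal I_m$. Let $\lambda_1\ge\dots\ge\lambda_M$ be the eigenvalues of $\Gamma_N$. For a positive semidefinite $M\times M$ matrix $\Gamma$, let $T^*$ be the union of all sets $T$ that maximize $|T|-n\operatorname{rank}\Gamma[T]$. Then $T^*$ is empty exactly when
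$$|T|<(L+1)\operatorname{rank}\Gamma[T]\qquad\text{for all nonempty }T\subset\{1,\dots,M\}.\tag{7}$$

**Theorem 2 (Order of the information).**

1. *If any two principal minors of $B$ of equal order are within a fixed factor of each other, then $\mathcal I_m\asymp1+N\lambda_{\lfloor M/n\rfloor+1}$ for all $m$.*
2. *If $c\Gamma\le\Gamma_N\le C\Gamma$, then $\mathcal I_m\asymp N$ for $m\notin T^*$, and $\mathcal I_m\asymp1$ for $m\in T^*$.*
3. *Let $\Gamma_N\to\Gamma$. If (7) holds, then $\mathcal I_m\asymp N$ for all $m$. Otherwise $\mathcal I_m=o(N)$ for every $m\in T^*$.*

**Corollary.** *Under the assumptions of Theorem 1, let $\Gamma_N\to\Gamma$. The minimax risk is $O(1/N)$ for all components if and only if (7) holds. If (7) holds and no two columns of $\Gamma$ are proportional, then $\sup_{\mathcal F_R}\mathsf E|\hat\theta-\theta|^2=O(1/N)$.*

Now let the concentrations be unknown. The scores may be erroneous concentrations, indicators of strata, or any other nonrandom vectors. Put
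$$\Theta_R'=\{\theta:\ |\theta_k|\le R,\ |b_k-b_l|\ge1/R\text{ for }k\ne l\}.$$
Consider pairs $\eta'=(u',\theta')$ such that all $|u'_k|=1$, $\theta'\in\Theta'_R$ and $\Omega_{\eta'}\not\equiv0$. Write $\bar\Omega_{\eta'}=\Omega_{\eta'}/\|\Omega_{\eta'}\|$. Let $\tilde\eta=(\tilde u,\tilde\theta)$ minimize $\|N^{-1}\hat A\bar\Omega_{\eta'}\|$ over these pairs, to within $1/N$. This estimate does not use the $p_j^k$.

**Theorem 3 (Asymptotic normality).** *Assume that*

1. *$\rho(G)>0$, all $\mathsf E_k\varepsilon^{2L}$ are finite, and $\theta$ is an interior point of $\Theta'_R$.*
2. *The scores are uniformly bounded, and the limits $u_k=\langle p^kz\rangle$ and $\Sigma_{kl}=\langle p^kp^lzz^\top\rangle$ exist.*
3. *The Gram matrix of $u_1,\dots,u_M$ satisfies (7).*
4. *The slopes $b_1,\dots,b_M$ are linearly independent.*

*Then, after renumbering of the estimated components, $\sqrt N(\tilde\theta-\theta)$ converges weakly to $N(0,V)$, with $V$ given by (14).*

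Assumption 4 requires $d\ge M$. It can be dropped for almost all coefficients in the following cases.

**Theorem 4 (Any number of regressors).** *Fix $d\ge1$, the vectors $u_k$ and the error cumulants. Assume one of the following.*

1. *The span of $u_1,\dots,u_M$ has dimension $1$ or $M$.*
2. *The concentrations are known, no two $u_k$ are proportional, and in the minimization each $u'_k$ is held at the direction of $\langle p^kz\rangle_N$.*

*Then Theorem 3 holds without Assumption 4 for all $(a_k,b_k)_{k\le M}$ outside a Lebesgue null set. In the second case no renumbering is needed.*

**Note.** Suppose $\Gamma_N$ has a nonsingular limit and the $z_j$ are perturbed concentrations. Assumption 3 then holds whenever the perturbation is small enough in mean square. The perturbation need not tend to zero, and it causes no asymptotic bias.

## 4 Proofs

The group $GL(\mathcal R)$ of all invertible linear maps of the vector space $\mathcal R$ acts on the second factor of $\mathbb W$, and hence on $\Lambda^{M+1}\mathbb W$. Let $\mathcal E$ be the linear space of multilinear maps $\mathcal T:\mathcal R^{M+1}\to\Lambda^{M+1}\mathbb W$ such that
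$$\mathcal T(g\omega_1,\dots,g\omega_{M+1})=g\,\mathcal T(\omega_1,\dots,\omega_{M+1}),\qquad g\in GL(\mathcal R).$$
This identity is polynomial, so it persists after complexification. Multilinear maps carry the Hilbert–Schmidt norm. Let $\mathcal T^k\in\mathcal E$ be the symmetrization of $\mathcal T$ in its $k$th and last arguments.

The main example is
$$\mathcal T_{u,v}(\omega_1,\dots,\omega_M,\omega)=\mathcal T_u(\omega_1,\dots,\omega_M)\wedge(v\otimes\omega),\qquad \mathcal T_u(\omega_1,\dots,\omega_M)=\bigwedge_k(u_k\otimes\omega_k).$$
Let $H$ be the Gram matrix of the $u_k$. Summing over all choices of the arguments from $1,t,\dots,t^L$ gives
$$\|\mathcal T_u\|^2=D(H),\qquad\|\mathcal T_{u,u_m}\|^2=D(H^{+m}).\tag{8}$$

The group is transitive on nonzero vectors and on linearly independent pairs. Therefore a nonzero $\mathcal T\in\mathcal E$ remains nonzero as a function of its other arguments after each of these substitutions:

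- (S1) a nonzero vector in the last place;
- (S2) two linearly independent vectors in the $k$th and last places;
- (S3) the same nonzero vector in these two places, provided that $\mathcal T^k\ne0$.

For invertible $\phi\in\mathcal R$, the vectors $e^{ta}\phi$, $a\in\mathbb R$, span $\mathcal R$. So a nonzero multilinear map evaluated at arguments $h_l(0)$ is a nonzero polynomial in the corresponding intercepts.

**Lemma 1 (Identification).** *Let $\mathcal T,\mathcal S\in\mathcal E$ with $\mathcal T\ne0$, and fix the error cumulants. The following statements hold whenever $b_1,\dots,b_M$ are linearly independent. For every $d\ge1$ they also hold for almost all $(a_k,b_k)_{k\le M}$.*

(i) *If $\mathcal T(\mathbf h,h_\vartheta)\equiv0$, then $\vartheta=\theta_k$ and $\mathcal T^k=0$ for some $k$.*

(ii) *If $\mathcal T^k=0$ and $\mathcal S(\mathbf h,h_k)+\mathcal T(\mathbf h,\psi_\vartheta h_k)\equiv0$, then $\mathcal S^k=0$ and $\vartheta=0$.*

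*Proof.* In Steps 1 and 2 we take $d=1$.

*Step 1.* Fix $k$ and put $P_i=\mathcal T(\mathbf h,t^ih_k)$, $i=0,\dots,L$. We claim that, for almost all coefficients:

- if $\mathcal T^k\ne0$, then $P_0,\dots,P_L$ are linearly independent over $\mathbb R$;
- if $\mathcal T^k=0$, then $xP_1,P_1,\dots,P_L$ are linearly independent, and they remain so after adjoining $\mathcal S(\mathbf h,h_k)$ when $\mathcal S^k\neq0$.

Linear dependence is a polynomial condition on the coefficients, so one example suffices. Take $a_k=0$, $b_k=1$, and $b_l=0$ for $l\ne k$, with generic $a_l$. Then $h_k=\sum_ix^i\omega_i$, where the $\omega_i=t^ih_k(0)/i!$ form a basis of $\mathcal R$, and $t^ih_k$ is the $i$th derivative of $h_k$. Write $\mathcal T[\omega,\omega']$ for the value of $\mathcal T$ with $\omega,\omega'$ in the $k$th and last places and the constants $h_l$ elsewhere. Let $(L)_i$ denote the falling factorial.

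If $\mathcal T^k\ne0$, the leading term of $P_i$ is $(L)_i\mathcal T[\omega_L,\omega_L]x^{2L-i}$, which is nonzero by (S3).

If $\mathcal T^k=0$, then $\mathcal T[\cdot,\cdot]$ is antisymmetric. Hence $P_0=0$, and for $i\ge1$ the leading term of $P_i$ is
$$\big((L-1)_i-(L)_i\big)\,\mathcal T[\omega_L,\omega_{L-1}]\,x^{2L-i-1},$$
which is nonzero by (S2). Thus $xP_1$ has degree $2L-1$. If $\mathcal S^k\neq0$, then $\mathcal S(\mathbf h,h_k)$ has degree $2L$ by (S3). In both cases the degrees are distinct, which proves the claim.

The claim gives (ii), since $\mathcal S(\mathbf h,h_k)\equiv0$ when $\mathcal S^k=0$. It also gives (i) when the slope of $\vartheta$ equals some $b_k$, because then $h_\vartheta=(1+\sum_{i\ge1}\alpha_it^i)h_k$ with constant $\alpha_i$.

*Step 2.* We exclude slopes $y\notin\{b_1,\dots,b_M\}$. By (S1), almost all intercepts satisfy $\mathcal T(\mathbf h(0),t^L)\ne0$; fix such intercepts. Write $b=(b_1,\dots,b_M)$ and define algebraic subsets of $\mathbb C^{M+1}$:
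$$Z=\{(b,y):\ \mathcal T(e^{tb_1},\dots,e^{tb_M},e^{ty})=0\},$$
$$Z'=\{(b,y):\ \text{the polynomials }\mathcal T(\mathbf h(x),t^ie^{tyx}),\ 0\le i\le L,\text{ are linearly dependent}\}.$$
A solution of the identity in (i) with slope $y$ gives $(b,y)\in Z'$. Applying the linear map $t^i\mapsto t^i/x^i$ to all arguments and letting $x\to\infty$ shows that also $(b,y)\in Z$.

The set $Z'$ is closed and, by rescaling $x$, invariant under multiplication by nonzero scalars. It does not contain $(0,1)$, where the polynomials have the distinct degrees $L-i$. Consequently
$$|y|\le C|b|\qquad\text{on }Z'.\tag{9}$$

The set $Z$ is proper because $\mathcal T\ne0$. For a Möbius map $\sigma(y)=(\alpha y+\beta)/(\gamma y+\delta)$, there is an invertible complex linear map $g$ with $ge^{ty}=(\gamma y+\delta)^Le^{t\sigma(y)}$ for all $y$. So applying $\sigma$ to all coordinates of a point of $Z$ gives a point of $Z$, provided that no coordinate is sent to infinity.

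Let $Z_1$ be an irreducible component of $Z\cap Z'$ that lies in no hyperplane $\{y=b_k\}$. Suppose that $\dim Z_1=M$. Then $Z_1$ is a component of $Z$. Choose $(b,y)\in Z_1$ outside these hyperplanes and outside the other components of $Z$. Put $y_0=y-1$ and
$$\sigma_\tau(v)=y_0+\frac{v-y_0}{1-\tau(v-y_0)}.$$
The rational curve $\tau\mapsto(\sigma_\tau(b_1),\dots,\sigma_\tau(b_M),\sigma_\tau(y))$ lies in $Z$ and passes through $(b,y)$ at $\tau=0$. It therefore lies in $Z_1$ for small $\tau$, and hence wherever it is defined. As $\tau\to1$, its last coordinate tends to infinity, while the others stay bounded because $b_k\ne y$. This contradicts (9).

Thus every such $Z_1$ has dimension less than $M$. The corresponding $b$ lie in a proper algebraic subset of $\mathbb C^M$, whose real points form a null set. The set of all exceptional coefficients is semialgebraic, hence measurable, and it is null by Fubini's theorem.

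*Step 3.* For general $d$, restrict the identities to a line $x_0+\mathbb Rx_1$. The intercepts and slopes become $(a_k+b_k^\top x_0,\ b_k^\top x_1)_{k\le M}\in\mathbb R^{2M}$.

If the $b_k$ are linearly independent, this is a surjective affine function of $(x_0,x_1)$. So almost every line is nonexceptional. For fixed $x_0$ and $x_1\ne0$, it is a surjective linear function of the coefficients. So, by Fubini's theorem, almost every line is nonexceptional for almost all coefficients.

Finally, two parameter vectors whose restrictions agree for a set of $(x_0,x_1)$ of positive measure are equal. This proves (i) and (ii). ∎

**Lemma 2 (Uniform stability).** *There is $c>0$ such that, for all $\mathcal T\in\mathcal E$, $\theta\in\Theta_R$ and $|\vartheta|\le R$,*
$$\|\mathcal T(\mathbf h,h_\vartheta)\|\ge c\min_k\big(\|\mathcal T\|\,|\vartheta-\theta_k|+\|\mathcal T^k\|\big).$$

*Proof.* Otherwise there are $\mathcal T_i$ of norm one, $\theta^i$ and $\vartheta^i$ for which the minimum $\delta_i$ is positive and the left side is $o(\delta_i)$. Pass to a subsequence along which they converge to $\mathcal T,\theta,\vartheta$. The $\delta_i$ are bounded, so $\mathcal T(\mathbf h,h_\vartheta)\equiv0$. By Lemma 1(i), $\vartheta=\theta_k$ and $\mathcal T^k=0$ for some $k$. Hence $\delta_i\to0$. Since the $\theta_l$ are distinct, the minimum is eventually attained at this $k$.

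Along a further subsequence, $\mathcal T_i^k/\delta_i\to\mathcal S$ and $(\vartheta^i-\theta_k^i)/\delta_i\to\dot\vartheta$, where $\mathcal S=\mathcal S^k\in\mathcal E$ and $\|\mathcal S\|+|\dot\vartheta|=1$. Divide the identity
$$\mathcal T_i(\mathbf h^i,h_{\vartheta^i})=\mathcal T_i^k(\mathbf h^i,h_k^i)+\mathcal T_i(\mathbf h^i,h_{\vartheta^i}-h_k^i)$$
by $\delta_i$ and pass to the limit. We get $\mathcal S(\mathbf h,h_k)+\mathcal T(\mathbf h,\psi_{\dot\vartheta}h_k)\equiv0$, contrary to Lemma 1(ii). ∎

**Lemma 3.** *Let the Gram matrix of $u_1,\dots,u_M$ satisfy (7). Then $\mathcal T_{u,v}\ne0$ for every $v\ne0$. Moreover, $\mathcal T_{u,v}^k=0$ if and only if $v\in\mathbb Ru_k$.*

*Proof.* We apply Rado's theorem with $W_l=u_l\otimes\mathcal R$. For the first claim take $W_0=\mathbb R(v\otimes1)$. The required inequality follows from $n\operatorname{rk}T\ge|T|+1$.

If $v\in\mathbb Ru_k$, then clearly $\mathcal T^k_{u,v}=0$. Otherwise take $W_0=\operatorname{span}(u_k,v)\otimes1$ and the spaces $W_l$ with $l\ne k$. Let $T\not\ni k$ be nonempty. If $u_k$ lies in the span of the $u_l$, $l\in T$, then (7) for $T\cup\{k\}$ gives $n\operatorname{rk}T\ge|T|+2$. If it does not, then
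$$\dim\Big(W_0+\sum_{l\in T}W_l\Big)\ge n\operatorname{rk}T+1\ge|T|+2.$$
So $\mathcal T_{u,v}$ takes a nonzero value with $1$ in both the $k$th and last places. Thus $\mathcal T^k_{u,v}\ne0$. ∎

We also need three bounds:
$$\mathsf E\|\hat A-\mathsf E\hat A\|^2\le C\sum_j|z_j|^2,\qquad\|A_u\|\le C\max_k|u_k|,\qquad\|A_u\Omega\|\ge c\max_k\|\Omega\wedge w_k\|.\tag{10}$$
The first two follow from independence, the moment assumption and the equality $\|K(x)\|=e^{-|x|^2}$, since the operators act on a fixed finite-dimensional space. The third is the definition of $\rho(G)$ applied to each coordinate. The constants are uniform over $\mathcal F_R$.

**Proof of Theorem 1.** *Upper bound.* Let $e_k$ denote coordinate vectors. For the scores used in (6),
$$\sum_j|z_j|^2=\operatorname{tr}(I-B^{-1})\le M,\qquad \bar u_k=u_k-B^{-1/2}e_k.$$
Since $A_u$ is linear in $u$, (5) and (10) show that $U=\|\hat A-A_u\|$ satisfies $\mathsf EU^2\le C$.

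By (8), $\|\Omega_{u,\theta'}\|\le C\sqrt{D(B)}$ for all $\theta'\in\Theta_R$. The definition of $\hat\theta$ and the equality $A_u\Omega_{u,\theta}=0$ give
$$\|A_u\Omega_{u,\hat\theta}\|\le U\big(\|\Omega_{u,\hat\theta}\|+\|\Omega_{u,\theta}\|\big)\le CU\sqrt{D(B)}.$$
By (10), the same bound holds for the norm of
$$\Omega_{u,\hat\theta}\wedge w_m=\mathcal T_{u,u_m}(h_{\hat\theta_1},\dots,h_{\hat\theta_M},h_m).$$
Apply Lemma 2 with $\hat\theta$ in place of $\theta$ and with $\vartheta=\theta_m$. By (8),
$$\min_k\Big(\sqrt{\mathcal I_m}\,|\hat\theta_k-\theta_m|+\frac{\|\mathcal T^k_{u,u_m}\|}{\sqrt{D(B)}}\Big)\le CU.\tag{11}$$
Squaring and taking expectations gives the upper bound.

*Lower bound.* We construct two close models. The constants in the construction depend only on $M,L,d$.

Let $\theta$ correspond to standard normal errors, zero intercepts, $b_1=e_1$, and $b_k=e_1+e_k$ for $k\ge2$. Write $x=(x_1,x')$. Then $w_k(x)=e^{tx_1}w_k(0,x')$.

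The vector $(b_k^\top x)_k$ ranges over $\mathbb R^M$, so a multilinear map is determined by its values at the tuples $\mathbf h(x)$. Hence $\Omega=\Omega_{u,\theta}$ satisfies $\|\Omega\|\asymp\sqrt{D(B)}$. Also $\|\Omega(0,\cdot)\|\asymp\|\Omega\|$, because $\Omega(x)$ is the image of $\Omega(0,x')$ under the action of $e^{tx_1}$. By equivalence of norms on polynomials of bounded degree, there is a cube $Q'\subset[-1,1]^{d-1}$ of fixed side length on which $|\Omega(0,x')|\ge c\sqrt{D(B)}$. Put $Q=[0,1]\times Q'$.

For $1\le i\le L$ and $x'\in Q'$, let $\sum_k\gamma_{ik}(x')w_k(0,x')$ be the orthogonal projection of $t^iw_m(0,x')$ onto the span of the $w_k(0,x')$. Set
$$r_i(x)=t^iw_m(x)-\sum_k\gamma_{ik}(x')w_k(x)=e^{tx_1}r_i(0,x').$$
At $x_1=0$ we have $|r_i|=|\Omega\wedge t^iw_m|/|\Omega|$, which is at most $C\sqrt{\mathcal I_m}$ by (8). The coefficient of $t^0$ in $r_i$ is $-\sum_k\gamma_{ik}u_k$, and $B\ge I$. Therefore
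$$|r_i(x)|+|\gamma_{ik}(x')|\le C\sqrt{\mathcal I_m}\qquad\text{on }Q.\tag{12}$$

Let $\tau=c_0\mathcal I_m^{-1/2}\le c_0$, where $c_0$ is small, and define
$$\zeta(x_1)=\frac{e^{t\tau x_1}}{\int_0^1e^{t\tau v}\,dv}=1+\sum_{i=1}^L\zeta_i(x_1)t^i.$$
On $[0,1]$ we have $|\zeta_i|\le C\tau$, and $\int_0^1\zeta_i\,dx_1=0$. Put $h'_m=\zeta h_m$ and $h'_k=h_k$ for $k\ne m$. These functions correspond to a parameter $\theta'$ with $b'_m=b_m+\tau e_1$ and $|\theta'-\theta|\le C\tau$.

Let $g'_m$ be the uniform density on $Q$. For $k\ne m$, let $g'_k$ be the uniform density on $Q\cup(Q+2ke_1)$. For every $k$ put
$$g_k=g'_k+g'_m\sum_i\zeta_i\gamma_{ik}.$$
Integrating first in $x_1$ shows that $\int g_k=1$. By (12), $|g_k-g_k'|\le Cc_0$. So for small $c_0$ the $g_k$ are densities bounded below on $Q$.

The functions $\delta_k=g'_kh'_k-g_kh_k=\sum_\ell\delta_{k\ell}t^\ell$ vanish outside $Q$, and
$$\sum_ku_k\otimes\delta_k=g'_m\sum_i\zeta_ir_i.$$
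By (12), this vector has norm at most $Cc_0$.

Choose bounded functions $\chi_0,\dots,\chi_L$ supported on $[0,1]$ with $\int e^{ty}\chi_\ell(y)\,dy=t^\ell$. With $\varphi$ the standard normal density, define
$$f_k(x,y)=g_k(x)\varphi(y-b_k^\top x),\qquad f'_k(x,y)=f_k(x,y)+\sum_\ell\delta_{k\ell}(x)\chi_\ell(y).$$
The vector $\Delta=(f'_k-f_k)_k$ is supported on $Q\times[0,1]$, where all $f_k\ge c$. It satisfies
$$|\Delta|^2+\sum_j(p_j^\top\Delta)^2=\Delta^\top B\Delta=\Big|\sum_k\Delta_ku_k\Big|^2\le Cc_0^2.\tag{13}$$
Hence $f'_k\ge0$ for small $c_0$. Moreover, $\int e^{ty}f'_k\,dy=g'_kh'_k$. So $f'_k$ is a density with regressor density $g_k'$, and it satisfies (4) with parameter $\theta'_k$.

We check that both models belong to $\mathcal F_R$. Their parameters and error moments are bounded, and their slope matrices have smallest singular values bounded below. A polynomial relation $\sum_kq_kg'_k=0$ forces $q_k=0$ for $k\ne m$, by restriction to the translates of $Q$, and then $q_m=0$. Thus $\rho(G')>0$. This holds uniformly, by continuity and compactness in the position of $Q'$. Also $|\rho(G)-\rho(G')|\le Cc_0$. So both models lie in $\mathcal F_R$ for $R\ge R_0$ and small $c_0$.

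Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence and using (13), we find that the divergence between the two laws of the sample is at most
$$\sum_j\int\frac{(p_j^\top\Delta)^2}{\sum_kp_j^kf_k}\le Cc_0^2.$$
Take $c_0\le1/(2R)$ so small that their total variation distance is at most $1/2$. The slopes of any $\check\theta\in\Theta_R$ are at least $\sqrt2/R$ apart, so
$$\min_k|\check b_k-b_m|+\min_k|\check b_k-b'_m|\ge\tau.$$
Le Cam's two-point argument [14, Chapter 2] gives a risk of at least $c\tau^2=cc_0^2/\mathcal I_m$ under one of the two models. ∎

**Proof of Theorem 2.** *Part 1.* Put $\beta_i=1+N\lambda_i$. The sum of the principal minors of $B$ of order $i$ is the $i$th elementary symmetric function of $\beta_1,\dots,\beta_M$. So each of these minors is $\asymp\beta_1\cdots\beta_i$. The product of such quantities over a partition is largest when the sizes of the parts differ by at most one.

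In $D(B^{+m})$ only partitions separating $m$ from its copy contribute, and a balanced partition of this kind exists. Hence
$$D(B)\asymp\prod_{i=1}^M\beta_{\lceil i/n\rceil},\qquad D(B^{+m})\asymp\prod_{i=1}^{M+1}\beta_{\lceil i/n\rceil}.$$
It remains to note that $\lceil(M+1)/n\rceil=\lfloor M/n\rfloor+1$.

*Part 2.* Put $\operatorname{rk}T=\operatorname{rank}\Gamma[T]$. Then $\det B[T]\asymp N^{\operatorname{rk}T}$. Moving the copy of $m$ out of the part containing $m$ never decreases the sum of the ranks. So the matroid union theorem shows that $D(B)$ and $D(B^{+m})$ are of the order of powers of $N$, with respective exponents
$$\min_T\{n\operatorname{rk}T+M-|T|\},\qquad\min_T\{n\operatorname{rk}T+M-|T|+\mathbf 1\{m\notin T\}\}.$$
In the second formula we used that a minimizing set contains either both copies of $m$ or neither. The exponents coincide if $m\in T^*$ and differ by one otherwise.

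*Part 3.* Under (7), Lemma 3 and (8) show that $D(\Gamma^{+m})$ and $D(\Gamma)$ are positive. Then $\mathcal I_m/N$ converges to their ratio.

For the second claim, write $\mathcal I_m(H)=D(H^{+m})/D(H)$ for positive definite $H$. We show that $H\le H'$ implies $\mathcal I_m(H)\le C\mathcal I_m(H')$. Let $u,u'$ have Gram matrices $H,H'$. For nonzero arguments, $|\mathcal T_{u,u_m}|/|\mathcal T_u|$ is the distance from $u_m\otimes\omega$ to the span of the $u_k\otimes\omega_k$. Its square is the minimum of the quadratic form $H\otimes I$ over a set not depending on $H$, so it increases with $H$. Thus, pointwise,
$$|\mathcal T_{u,u_m}|\,|\mathcal T_{u'}|\le|\mathcal T_{u',u'_m}|\,|\mathcal T_u|.$$
For polynomials $P,P'$ of bounded degree, the supremum of $|P||P'|$ over the unit ball is $\asymp\|P\|\|P'\|$, by compactness. Together with (8), this proves the inequality.

For any $\delta\in(0,1)$ we eventually have $B\le N(\Gamma+\delta I)$. Therefore $\mathcal I_m\le CN\delta\,\mathcal I_m(I+\Gamma/\delta)$. If $m\in T^*$, the last factor is bounded uniformly in $\delta$, by the calculation in Part 2. Hence $\mathcal I_m=o(N)$. ∎

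**Proof of the Corollary.** The first claim follows from Theorems 1 and 2. For the second, note that the vectors $u_k/\sqrt N$ converge to the columns of $\Gamma^{1/2}$. By Lemma 3, for large $N$ and $k\ne m$ the second term in (11) is at least $c\sqrt N$. Since $|\hat\theta_m-\theta_m|\le2R$, we get $|\hat\theta_m-\theta_m|\le CU/\sqrt N$, whichever $k$ attains the minimum. ∎

**Proof of Theorem 3.** Put $\Omega=\Omega_{u,\theta}$. Lemmas 1 and 3 give two implications.

- (A) If $v\ne0$ and $\Omega\wedge(v\otimes h_\vartheta)\equiv0$, then $\vartheta=\theta_k$ and $v\in\mathbb Ru_k$ for some $k$.
- (B) If $\Omega\wedge(v\otimes h_k+u_k\otimes\psi_\vartheta h_k)\equiv0$, then $v\in\mathbb Ru_k$ and $\vartheta=0$.

For (A) take $\mathcal T=\mathcal T_{u,v}$. For (B) take $\mathcal T=\mathcal T_{u,u_k}$ and $\mathcal S=\mathcal T_{u,v}$. In particular, $\Omega\not\equiv0$.

Let $\eta$ consist of the directions of the $u_k$ together with $\theta$. Define $\eta_N$ in the same way from the vectors $\langle p^kz\rangle_N$, so that $\eta_N\to\eta$. By (5) and (10), $N^{-1}\hat A\to A_u$ in probability, and
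$$S_N:=N^{-1}\hat A\bar\Omega_{\eta_N}=N^{-1}(\hat A-\mathsf E\hat A)\bar\Omega_{\eta_N}=O_P(N^{-1/2}).$$
It follows that $A_u\bar\Omega_{\tilde\eta}\to0$ in probability.

*Consistency.* Suppose that $A_u\bar\Omega_{\eta^i}\to0$ for a nonrandom sequence $\eta^i$. Along a subsequence, $\eta^i\to(u^*,\theta^*)$ and $\bar\Omega_{\eta^i}\to\Omega^*$, with $\|\Omega^*\|=1$. By (10), $\Omega^*\wedge w_k\equiv0$ for all $k$. By continuity, $\Omega^*\wedge w^*_l\equiv0$ for $w_l^*=u_l^*\otimes h_{\theta^*_l}$.

The vectors whose exterior product with a given nonzero $M$-vector vanishes form a space of dimension at most $M$. Hence $\Omega\wedge w_l^*=0$ wherever $\Omega^*(x)\neq0$, and so identically. By (A), each $(u_l^*,\theta_l^*)$ equals some $(\pm u_k/|u_k|,\theta_k)$. Different $l$ give different $k$, since $\theta^*\in\Theta'_R$. Thus $\tilde\eta\to\eta$ in probability, up to numbering and signs, which do not affect the criterion.

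*Nondegeneracy.* In local coordinates near $\eta$, let $J$ be the derivative of $\eta'\mapsto A_u\bar\Omega_{\eta'}$ at $\eta$. Suppose that $J\dot\eta=0$, and let $\dot\Omega$ be the corresponding derivative of $\bar\Omega$. By (10), $\dot\Omega\wedge w_k\equiv0$. Differentiating the identity $\bar\Omega_{\eta'}\wedge(u'_k\otimes h_{\theta'_k})\equiv0$ therefore gives
$$\Omega\wedge\big(\dot u_k\otimes h_k+|u_k|^{-1}u_k\otimes\psi_{\dot\theta_k}h_k\big)\equiv0.$$
Since $\dot u_k\perp u_k$, (B) yields $\dot\eta=0$. So $J$ is injective.

*Limit law.* For any $\delta=o_P(1)$,
$$N^{-1}\hat A\bar\Omega_{\eta_N+\delta}=S_N+J\delta+o_P(1)|\delta|.$$
Hence $\tilde\eta-\eta_N=O_P(N^{-1/2})$. Put $\delta^*=-(J^*J)^{-1}J^*S_N$. Comparing the criterion at $\tilde\eta$ and at $\eta_N+\delta^*$, and using the Pythagorean theorem, we get $\tilde\eta-\eta_N=\delta^*+o_P(N^{-1/2})$.

Define the matrix $\Phi(\xi)$ by letting $\Phi(\xi)z$ be the $\theta$-part of
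$$-(J^*J)^{-1}J^*\Big(\big[\bar\Omega_\eta(X)\wedge(z\otimes e^{tY})\big]\otimes K(X)\Big).$$
Then
$$\sqrt N(\tilde\theta-\theta)=N^{-1/2}\sum_j\big(\Phi(\xi_j)-\mathsf E\Phi(\xi_j)\big)z_j+o_P(1).$$
The scores are bounded and $\Phi$ is square integrable under each $F_k$, so Lindeberg's condition holds. The covariance of the normalized sum converges to
$$V=\sum_{k,l=1}^M\Big(\mathsf E_k[\Phi\Sigma_{kl}\Phi^\top]-\mathsf E_k[\Phi]\,\Sigma_{kl}\,\mathsf E_l[\Phi]^\top\Big).\tag{14}$$
This proves the theorem. ∎

**Proof of Theorem 4.** Assumption 4 was used only to obtain (A) and (B). Apply the almost-everywhere part of Lemma 1 to the finitely many maps $\mathcal T_{u,u_k}$, with $\mathcal S=0$. Outside a null set, $\Omega\not\equiv0$, (A) holds when $v$ is a multiple of some $u_l$, and (B) holds when $v\in\mathbb Ru_k$.

In case 2 nothing more is needed, because $u_l^*$ is the direction of $u_l$ and $J$ is the derivative in $\theta'$ only. As no two $u_k$ are proportional, (A) also gives the correct numbering.

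In case 1, the identities in (A) and (B) say that the indicated vector lies in the span of the $w_l(x)$ for almost all $x$. Taking coefficients of $t^0$ shows that $v$ lies in the span of the $u_l$. This settles dimension one.

If the $u_l$ are linearly independent, write $v=\sum_l\alpha_lu_l$ and compare the coefficients of $u_l$. In (A) this gives $\alpha_l(h_\vartheta-h_l)\equiv0$ for all $l$, so only one $\alpha_l$ is nonzero. In (B) it gives $\alpha_l(h_k-h_l)\equiv0$ for $l\ne k$, so $v\in\mathbb Ru_k$. Both situations were covered above. ∎

## 5 Examples

In the first three examples, statements about minimax risk refer to the setting of Theorem 1.

**Two components.** For $M=2$ and $L=1$,
$$\mathcal I_1=\frac{2B_{11}\det B}{\det B+B_{11}B_{22}}.$$
This lies between $1/(B^{-1})_{11}$ and $2/(B^{-1})_{11}$. So, once $N\lambda_2\ge1$, the order of the variance in [8] cannot be improved. For $L=1$ the gain begins with three components.

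**Nearly dependent concentrations.** Take the genotype probabilities
$$p_j=\big(q_j^2,\ 2q_j(1-q_j),\ (1-q_j)^2\big)^\top,$$
with $N\ge3$ and the $q_j$ equally spaced in an interval of small length $\delta$ around $1/2$. The eigenvalues of $\Gamma_N$ have orders $1$, $\delta^2$ and $\delta^4$. All its principal minors of order two are $\asymp\delta^2$, so Part 1 of Theorem 2 applies. The variance formula of [8] has order $1/(N\delta^4)$. The minimax risk has order $1/(1+N\delta^2)$ for $L=1$, and order $1/N$ for $L=3$.

**Two strata.** Let the sample consist of two equally large strata with concentration vectors $p,p'$. Suppose their entries are positive and the ratios $p^k/p'^k$ are distinct. Then $\Gamma_N$ has rank two, and the estimate of [8] is undefined for $M\ge3$. Condition (7) reads $M\le2L+1$. Thus three regressions can be estimated at the rate $N^{-1/2}$ under the zero conditional mean assumption, and five under homoscedasticity. For $M\ge2L+2$ all components lie in $T^*$, and none of the slope vectors has a uniformly consistent estimate.

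**Identical regressor laws.** The condition on $\rho(G)$ cannot simply be omitted. Let $L=1$, let the errors be standard normal, and let all components have the same compactly supported regressor density $g$. Suppose that $\Gamma_Nv=0$ with $v\neq0$. For small $\tau$, add $\tau v_kx_1g(x)\chi_1(y)$ to the $k$th component density, with $\chi_1$ as in the proof of Theorem 1. This changes $b_k$ by $\tau v_ke_1$ and leaves the law of the sample unchanged.

## 6 Conclusions

For regression in an MVC with sufficiently different regressor laws, the attainable accuracy is described by the ratio (3) rather than by the inverse of the Gram matrix. Condition (7) replaces nonsingularity. When the scores satisfy it, the concentrations themselves need not be known.

The results have some limits. Theorem 1 requires $d\ge M$; for fewer regressors we proved only Theorem 4. The lower bound concerns model (2) with a given $L$. For fully independent errors, the upper bounds apply with every $L$ for which $2L$ moments exist, but we do not claim that they are sharp. Finally, the constants are not explicit, and computing the estimates requires a nonconvex minimization in a fixed number of variables.
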